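# The Category of Sequential Translations, with a Thompson Theorem for Finite Forms in Bayesian Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interchanging two moves preserves sequential equilibrium, while coalescing two moves may not. This paper determines which rewritings of an extensive form do preserve it. The forms are finite, have perfect recall, have no chance moves, and offer at least two choices at each information set. A bijection between the end nodes of two forms is a "sequential translation" if it matches their sequential-equilibrium outcomes in every finite Bayesian environment. Types may be correlated, and payoffs may depend on both the state and the end node.

I show that the sequential translations are exactly the composites of isomorphisms, interchanges, "silent" coalescings, and their inverses. Roughly, a coalescing is silent if, whenever the player plans to pass up the second move, at most one of its choices could be noticed by another player. Whether a given bijection is a sequential translation can be decided in polynomial time. If it is not, it fails for an open set of payoffs on at most four states.

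In contrast, when only complete-information environments are admitted, it is coNP-hard to decide whether a single coalescing in a two-player form preserves sequential-equilibrium outcomes.

*Keywords:* extensive form, game equivalence, coalescing of moves. *JEL Classification:* C72, C73.

## 1. Introduction

### 1.1. Equivalences between forms

The literature has three main answers to the question of when two extensive forms are the same.

[1] The finest is isomorphism. Streufert 2019 (henceforth "SF") builds the category **NCF** of node-and-choice forms, whose isomorphisms rename players, nodes, and choices. Streufert 2021 adds preferences and shows that isomorphisms preserve Nash and subgame-perfect equilibria.

[2] A coarser answer also permits the interchange of moves that are effectively simultaneous. Bonanno 1992 characterizes the resulting classes. In a similar spirit, Casajus 2003 and 2006 define weakened isomorphisms of games which preserve sequential equilibrium.

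[3] The coarsest answer is equality of reduced normal forms. Thompson 1952 generates this relation by four elementary transformations, and Kohlberg and Mertens 1986 and Elmes and Reny 1994 extend his theorem. The result closest to this paper is that of Battigalli, Leonetti, and Maccheroni 2020. For forms without payoffs, they show that two transformations suffice: interchanging moves, and coalescing successive moves of one player. Liu 2019 adapts their theorem to forms whose information sets are unambiguously ordered.

### 1.2. General motivation

SF proposes that equilibrium concepts be translated from form to form, and that the proper object of study is a class of equivalent forms. That proposal requires knowing which class goes with which concept.

For the sequential equilibrium of Kreps and Wilson 1982, none of the three answers is right. Answers [1] and [2] separate forms that always have the same equilibrium outcomes. Answer [3] identifies forms that do not, because coalescing can change those outcomes (Kreps and Wilson 1982; Kohlberg and Mertens 1986). The usual response has been to change the solution concept, as in Kohlberg and Mertens 1986 and Mailath, Samuelson, and Swinkels 1993. This paper keeps the concept and finds the equivalence that belongs to it. To my knowledge, earlier work provides only sufficient conditions and counterexamples.

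I compare forms as one compares mechanisms, by playing them in every Bayesian environment. Section 4.3 shows what goes wrong if private information is left out.

### 1.3. Investments

Section 2 defines the category **Seq**. Its arrows are the bijections of players and end nodes that preserve sequential-equilibrium outcomes in every finite environment. Its objects are finite perfect-recall forms without chance moves or one-choice information sets.

Each form is then described by a "skeleton", which records the decisions left after all possible coalescing, and by "submenus", which record how the form divides those decisions into steps. Section 3 sorts the submenus into essential and inessential ones. A coalescing is "silent" if it removes an inessential submenu.

For example, let player 1 have three actions $d$, $a$, and $b$. In one form she selects among them at once. In another she first accepts or rejects $d$, and after rejecting it she selects from the submenu $\{a,b\}$. The status of the coalescing depends on player 2.

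| Player 2 moves | The coalescing is |
|---|---|
| after every action, without seeing which | silent |
| after $a$ only | silent |
| after $a$ and after $b$, but not after $d$ | not silent |

The last row holds whether or not player 2 can tell $a$ from $b$.

### 1.4. Dividends

The main result is Theorem 4.5. It shows that isomorphisms, interchanges, silent coalescings, and their inverses generate all of **Seq**. It also shows that the skeleton and the essential submenus together are a complete invariant. There are three further dividends.

First, inequivalence has small and robust witnesses. If two forms differ in some environment, then they differ for an open set of payoffs on at most four states.

Second, the invariant is computable in polynomial time. It also identifies the skeletons on which sequential equilibrium does not depend on the tree at all (Corollary 4.6).

Third, the Bayesian setting is what makes a simple answer possible. Under complete information, recognizing the harmless coalescings is coNP-hard even with two players (Theorem 4.7).

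### 1.5. Organization

Section 2 develops **Seq**. Section 3 shows that silent coalescings are arrows, and Section 4 shows that no further transformation is needed. Section 5 treats trembling-hand perfection and discusses open questions. The longer proofs are in Appendices A–C.

## 2. The Category of Sequential Translations

### 2.1. Objects

Recall SF's node-and-choice forms $\Phi=(I,T,(C_i)_{i\in I},\otimes)$. Here $T$ is the node set of a rooted tree, and $t\otimes c$ is the node reached from $t$ by the feasible choice $c$. The nodes at which a given choice is feasible make up an information set, and the information sets partition the decision nodes. The set $F(H)$ of choices feasible at an information set $H$ lies in one player's choice set $C_i$.

In this paper, a *form* is a node-and-choice form such that

- [A1] $I$ and $T$ are finite,
- [A2] $|F(H)|\ge 2$ for every $H$, and
- [A3] (perfect recall) all nodes in an information set of $i$ are preceded by the same sequence of choices of $i$.

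Every player is strategic. Chance will enter only through the environment.

Let $Z$ be the set of end nodes. Let $Z(c)$ be the set of end nodes that follow the choice $c$, and let $Z(H)=\bigcup_{c\in F(H)}Z(c)$. The following subsets of $Z$ are always labelled by the player $i$ who owns them.

- A *menu* is a set $Z(H)$, where $H$ is an information set of $i$. Its *children* are the sets $Z(c)$ with $c\in F(H)$.
- A menu is a *submenu* if it equals $Z(c)$ for some $c\in C_i$. Otherwise it is a *decision*.
- An *action* is a set $Z(c)$, with $c\in C_i$, that is not a submenu of $i$.

Thus a submenu is a move which is certain to follow one of the player's own choices, and before which she learns nothing new. Let $A(M)$ be the set of actions obtained from the menu $M$ by repeatedly passing to children. These actions partition $M$. The *skeleton* of a form lists each player's decisions and actions.

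A *strategy* $s_i$ selects an action $s_i(D)\in A(D)$ at each decision $D$ of $i$. It *allows* $z$ if $z\in s_i(D)$ for every decision $D$ of $i$ that contains $z$. It *leads to* a decision $D$ of $i$ if $s_i(D')\supseteq D$ for every decision $D'\supsetneq D$ of $i$.

Two end nodes *conflict for* $i$ if they lie in different actions of one decision of $i$. Hence some strategy of $i$ allows both iff they do not conflict for $i$.

**Proposition 2.1.** *The following hold in every form.*

*(a) Each submenu and each action is a child of exactly one menu of its owner, called its parent. So each decision is the root of a tree whose other inner vertices are submenus and whose leaves are actions.*

*(b) If two distinct decisions of one player intersect, then one is a proper subset of an action of the other.*

*(c) For each $s=(s_i)_{i\in I}$, exactly one end node $z(s)$ is allowed by every $s_i$.*

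*(d) If $s_i$ leads to $D$ and $z(s_i',s_{-i})\in D$ for some $s_i'$, then $z(s_i,s_{-i})\in s_i(D)$.*

*(e) The players' conflict relations determine the skeleton. (Proof A.1.)*

### 2.2. Morphisms

An *information structure* consists of a finite set $\Omega$ of states, a full-support prior $\pi$ on $\Omega$, and a function $\theta_i$ on $\Omega$ for each player. The values of $\theta_i$ are the *types* of $i$. An *environment* $E$ adds payoff functions $u_i:\Omega\times Z\to\mathbb R$.

A form and an environment define a game. Chance draws $\omega$, each player $i$ learns $\theta_i(\omega)$, and the form is played. An *outcome* is a distribution $\nu$ on $\Omega\times Z$. Let $\mathrm{SE}(\Phi,E)$ be the set of outcomes of this game's sequential equilibria.

A *translation* from $\Phi$ to $\Phi'$ is a pair of bijections $I\to I'$ and $Z\to Z'$. Given a translation, I use it to identify the two forms' players and end nodes. The translation is *sequential* if
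$$\mathrm{SE}(\Phi,E)=\mathrm{SE}(\Phi',E)\quad\text{for every environment }E.$$
Sequential translations are closed under composition and inversion. Let **Seq** be the category of forms and sequential translations.

Sequential equilibrium can be expressed in terms of menus. A *profile* $x$ gives, for each type $\theta$ and each decision $D$ of that type's player, a full-support distribution $x_\theta$ on $A(D)$. Write $x_\theta(M)=\sum_{a\in A(M)}x_\theta(a)$.

Profiles correspond one-to-one to completely mixed behavior strategies, with $c\in F(H)$ receiving probability $x_\theta(Z(c))/x_\theta(Z(H))$. These ratios telescope along each play. So the induced outcome is
$$\mathbb P(\omega,z)=\pi(\omega)\prod_{i\in I}\ \prod_{\text{actions }a\ni z\text{ of }i}x_{\theta_i(\omega)}(a),\tag{1}$$
and for each decision $D$ of $i$ and each $a\in A(D)$,
$$\mathbb P(a\mid\omega)=x_{\theta_i(\omega)}(a)\,\mathbb P(D\mid\omega).\tag{2}$$
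By (1) and Proposition 2.1(c), $\mathbb P(\cdot\mid\omega)$ is the distribution of $z(s)$ when all the actions $s_i(D)$ are drawn independently according to $x$.

Call a sequence $(x^n)$ of profiles *convergent* if $\mathbb P^n$, each conditional distribution $\mathbb P^n(\cdot\mid\theta,a)$, and each ratio $x^n_\theta(a)/x^n_\theta(M)$ with $a\in A(M)$ converge. Here $\theta$, $a$, and $M$ belong to the same player $i$. Write
$$x_\theta(a|M)=\lim_n \frac{x^n_\theta(a)}{x^n_\theta(M)}\qquad\text{and}\qquad v_\theta(a)=\lim_n\mathbb E^n[u_i\mid\theta,a],$$
and call $v_\theta(a)$ the *value* of $a$. A *certificate* of $\nu$ is a convergent sequence such that $\mathbb P^n\to\nu$ and, for each type $\theta$ and each menu $M$ of its player,

- [SR] $x_\theta(\cdot|M)$ is supported on the maximizers of $v_\theta$ in $A(M)$.

**Proposition 2.2.** *An outcome lies in $\mathrm{SE}(\Phi,E)$ iff it has a certificate. In particular, $\mathrm{SE}(\Phi,E)$ depends on $\Phi$ only through its skeleton and its submenus. (Proof A.2.)*

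This reformulation resembles the normal-form sequential equilibrium of Mailath, Samuelson, and Swinkels 1993. Its use here is that the skeleton fixes the possible sequences and their values, while each submenu adds one constraint per type.

### 2.3. Interchanges and coalescings

An **NCF** isomorphism consists of bijections of players, nodes, and choices that respect $\otimes$ and the ownership of choices. By SF Corollaries 3.7 and 4.3, every form without absentmindedness, and hence every form here, is **NCF** isomorphic to a *choice-set form*. In such a form, each node is the set of choices leading to it. The two classical transformations are simple in this style.

*Interchange.* Suppose $t\in G$, and $t\cup\{c\}\in H$ for every $c\in F(G)$. Replace these nodes $t\cup\{c\}$ by the nodes $t\cup\{c'\}$ with $c'\in F(H)$, and keep all other nodes. This reverses the order of the two moves after $t$.

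*Coalescing.* Suppose $G$ and $H$ belong to one player, $c\in F(G)$, and $H=\{t\cup\{c\}:t\in G\}$. Delete the nodes of $H$, and erase $c$ from all later nodes. The choices in $F(H)$ then replace $c$ at $G$.

Isomorphisms, interchanges, and coalescings all induce translations. For a coalescing, the end-node bijection is $z\mapsto z\setminus\{c\}$.

**Proposition 2.3.** *(a) A translation preserves the skeleton and the submenus iff it is a composite of **NCF** isomorphisms and interchanges.*

*(b) A coalescing preserves the skeleton and removes exactly one submenu, namely $Z(H)$. Any given submenu can be removed in this way after an isomorphism and some interchanges. (Proof A.3.)*

Proposition 2.3 is essentially known from Bonanno 1992 and from Battigalli, Leonetti, and Maccheroni 2020. A proof is included because their formalisms differ from this one.

## 3. The Subcategory of Lean Forms

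### 3.1. Objects

Let $D$ be a decision of $i$, and let $s_i$ lead to $D$. An action $a\in A(D)\setminus\{s_i(D)\}$ is *exposed against* $s_i$ if there are a decision $J$ of another player, and strategies $s_i'$ and $s_{-i}$, such that
$$z(s_i',s_{-i})\in a\cap J\qquad\text{and}\qquad z(s_i,s_{-i})\notin J.$$
In words, a deviation from $s_i$ through $a$ can confront someone with a decision that he would not otherwise have faced.

Let $S$ be a submenu that descends from $D$, and let $S^+$ be its parent. Call $S$ *essential* if there is a strategy $s_i$ leading to $D$ such that

- [E1] $s_i(D)\in A(S^+)\setminus A(S)$, and
- [E2] at least two children of $S$ contain actions of $A(D)$ that are exposed against $s_i$.

Condition [E1] says that $s_i$ declines $S$ at the step where $S$ is offered. Whether $S$ is essential depends only on the skeleton and the submenus.

A coalescing is *silent* if the submenu it removes is inessential. A form is *lean* if all its submenus are essential. Let **Lean** be the full subcategory of **Seq** whose objects are the lean forms.

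The quantifiers over strategies can be replaced by quantifiers over end nodes.

**Proposition 3.1.** *A submenu $S$ of $i$ is essential iff there are end nodes $z_1,z_2,w_1,w_2$, and decisions $J_1,J_2$ of players other than $i$, such that*

*(a) $z_1$ and $z_2$ lie in $S^+\setminus S$ and do not conflict for $i$,*

*(b) $w_1$ and $w_2$ lie in different children of $S$, and*

*(c) for $k=1,2$, we have $w_k\in J_k$ and $z_k\notin J_k$, and $w_k$ and $z_k$ conflict for no player other than $i$. (Proof here.)*

*Proof.* Suppose $s_i$ satisfies [E1] and [E2]. Take exposed actions in two children of $S$, with witnesses $(J_k,s_i^k,s^k_{-i})$. Set $w_k=z(s_i^k,s^k_{-i})$ and $z_k=z(s_i,s^k_{-i})$. Proposition 2.1(d) gives $z_k\in s_i(D)$, and (a)–(c) follow.

Conversely, take $s_i$ allowing $z_1$ and $z_2$. It leads to $D$ and satisfies [E1]. Take $s_i^k$ allowing $w_k$, and for each $j\ne i$ take $s^k_j$ allowing both $w_k$ and $z_k$. These strategies show that the action of $A(D)$ containing $w_k$ is exposed. So [E2] holds. □

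### 3.2. Isomorphic enclosure

**Theorem 3.2.** *Every silent coalescing is a sequential translation. (Proof B.1.)*

The idea is as follows. Constraint [SR] at $S$ adds something only when the player declines $S$. In that case at most one child of $S$ is exposed, and the trembles toward the other children can be rescaled without changing any limit belief. This leaves enough freedom to make the best child of $S$ the overwhelmingly likely one.

Starting from any form $\Phi$, use Proposition 2.3(b) to remove one inessential submenu at a time until none remains. Call the result a *lean reduction* of $\Phi$. The next corollary says, in SF's terminology, that **Seq** is isomorphically enclosed in **Lean**.

**Corollary 3.3.** *Every form has a lean reduction, and the translation to any lean reduction is sequential. (Proof here.)*

*Proof.* There are finitely many submenus. Each step is sequential by Propositions 2.2 and 2.3 and Theorem 3.2. □

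## 4. The Classification of Sequential Translations

### 4.1. Tests

A *test* is a pair $(E,\nu)$. A form $\Phi$ *passes* it if $\nu\in\mathrm{SE}(\Phi,E)$.

Call a sequence of profiles *ordered* if, for each type and decision, the actions have distinct ranks $0,1,2,\dots$ such that $x^n_\theta(a')/x^n_\theta(a)\to0$ whenever $a'$ has greater rank than $a$. For such a sequence, [SR] says that in each menu the action of least rank has maximal value.

**Proposition 4.1 (conflict tests).** *For each player $i$ and end nodes $z,w$, there is a two-state test that a form passes iff $z$ and $w$ do not conflict for $i$. A form that passes has an ordered certificate. (Proof here.)*

*Proof.* Let two states be equally likely, let everyone except $i$ learn the state, and let all payoffs be zero. Let $\nu$ yield $z$ in the first state and $w$ in the second.

If $\mathbb P^n\to\nu$, then by (1) every action of $i$ containing $z$ or $w$ has weight tending to one. So there is no conflict.

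If there is no conflict, give $i$ a strategy allowing both nodes. Give every other player a strategy allowing $z$ in the first state, and one allowing $w$ in the second. Any convergent ordered sequence in which these strategies' actions have rank $0$ is a certificate. □

For distinct $a,b\in A(D)$, let $N(a,b)$ be the smallest menu of their owner that contains both. This is their least common ancestor in the tree of Proposition 2.1(a).

**Proposition 4.2 (menu tests).** *Fix a skeleton. Let $s_i$ lead to $D$, and put $d=s_i(D)$. Let $a_1,a_2\in A(D)$ be distinct and exposed against $s_i$. Let $h\in A(D)$ be unexposed against $s_i$, with $h=d$ permitted. Then there is a four-state test that a form with this skeleton passes iff $N(a_1,a_2)$ contains $d$ or $h$. A form that passes has an ordered certificate. (Proof B.2.)*

The test gives $i$ two types. Type 1 prefers $a_1$ to $a_2$, and type 2 prefers $a_2$ to $a_1$. Each is willing to play $d$ only if her preferred deviation is punished. However, $a_1$ is punished only if type 2 is at least as likely as type 1 to tremble toward it, and symmetrically for $a_2$. A menu in which $a_1$ and $a_2$ are the two best actions makes these two requirements incompatible.

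The tests contain payoff ties, but their conclusions do not depend on the ties.

**Lemma 4.3.** *Suppose $\nu$ has an ordered certificate for $(\Phi,E)$, and $\nu\notin\mathrm{SE}(\Phi',E)$. Then, with the information structure of $E$, there is a nonempty open set of payoffs at which $\nu$ is a sequential-equilibrium outcome of $\Phi$ but not of $\Phi'$. (Proof here.)*

*Proof.* Take $\eta>0$. Define $u^\eta_i(\omega,z)$ by subtracting from $u_i(\omega,z)$ the product of $\eta$ and the total rank, for type $\theta_i(\omega)$, of the actions of $i$ that contain $z$.

Conditional on an action $a\in A(D)$, the player's earlier actions are determined by $D$, and her later actions have rank $0$ with probability tending to one. So the value of $a$ falls by $\eta$ times its rank, plus a constant that is the same throughout $A(D)$. In each menu, the action of least rank is now best by a margin of at least $\eta$. Hence the same sequence is a certificate for all payoffs at sup-norm distance less than $\eta/2$ from $u^\eta$.

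The set of payoffs at which $\nu$ is a sequential-equilibrium outcome of $\Phi'$ is closed. This holds because the consistent assessments form a compact set that does not depend on payoffs, and sequential rationality is a closed condition. So a small $\eta$ gives the result. □

**Lemma 4.4.** *Suppose $\Phi$ and $\Phi'$ have the same skeleton and pass the same menu tests. Then every essential submenu of $\Phi$ is a submenu of $\Phi'$. (Proof here.)*

*Proof.* Let $S$ be essential in $\Phi$, with decision $D$ and witness $s_i$. Put $d=s_i(D)$. Let $X\subseteq A(D)$ be the set of actions exposed against $s_i$, and put $Y=X\cap A(S)$. Let $S'$ be the smallest menu of $i$ in $\Phi'$ containing every action of $Y$. I show that $A(S')=A(S)$.

In a tree, the least common ancestor of two or more leaves is the least common ancestor of some two of them. So $S'$ is the largest of the menus $N'(a,b)$ with $a\ne b$ in $Y$. By [E2], $S$ is likewise the largest of the menus $N(a,b)$ with $a\ne b$ in $Y$.

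The tests with $h=d$ show that, for distinct $a,b\in X$,
$$d\subseteq N(a,b)\iff d\subseteq N'(a,b).\tag{3}$$
Since $d\notin A(S)$, it follows that $d\notin A(S')$. The remaining tests, applied to pairs from $Y$, then show that an unexposed action lies in $A(S)$ iff it lies in $A(S')$.

Both sets include $Y$, so it remains to consider $e\in X\setminus Y$. Take $a\in Y$. Since $e\notin A(S)$, the menu $N(a,e)$ contains $S^+$, and hence contains $d$. By (3), $N'(a,e)$ contains $d$. As $S'$ contains $a$ but not $d$, this forces $e\notin A(S')$.

Thus $S'=S$. It is a submenu of $\Phi'$ because it descends from $D$ and omits $d$. □

### 4.2. Generators and invariants

**Theorem 4.5.** *Let $\Phi$ and $\Phi'$ satisfy [A1]–[A3], and identify their players and end nodes by a translation. Then the following are equivalent.*

*(a) The translation is sequential.*

*(b) For every information structure with at most four states, $\mathrm{SE}(\Phi,E)=\mathrm{SE}(\Phi',E)$ holds for a dense set of payoffs.*

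*(c) The forms have the same skeleton and the same essential submenus.*

*(d) The translation is a composite of **NCF** isomorphisms, interchanges, silent coalescings, and inverses of silent coalescings. (Proof here.)*

*Proof.* *Claim 1: The submenus of any lean reduction of a form are exactly that form's essential submenus.* By Corollary 3.3, a form and all its lean reductions pass the same tests. Lemma 4.4 therefore shows that every essential submenu survives in every lean reduction. Applied in both directions, it also shows that any two lean reductions have the same submenus. An inessential submenu can be removed first. So it is absent from some lean reduction, and hence from all of them.

*Claim 2: (b) implies (c).* By Proposition 4.1 and Lemma 4.3, the forms pass the same conflict tests. By Proposition 2.1(e), they have the same skeleton. By Proposition 4.2 and Lemma 4.3, they then pass the same menu tests, and so do their lean reductions. Lemma 4.4, applied in both directions, shows that these reductions have the same submenus. Claim 1 gives (c).

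*Claim 3: (c) implies (d).* By Claim 1, lean reductions of the two forms have the same skeleton and the same submenus. Proposition 2.3(a) connects them by isomorphisms and interchanges.

Finally, (d) implies (a) by Propositions 2.2 and 2.3(a) and Theorem 3.2, and (a) trivially implies (b). □

With two players, the tests use independent types, and at most two types per player. With more players, all the opponents of $i$ share one binary signal.

**Corollary 4.6.** *(a) Given two explicitly listed forms and a translation, one can decide in polynomial time whether the translation is sequential.*

*(b) Fix a skeleton. All forms with this skeleton have the same sequential-equilibrium outcomes in every environment iff no decision has two actions exposed against one strategy. (Proof here.)*

*Proof.* (a) The skeleton and submenus are found by comparing the sets $Z(c)$ and $Z(H)$. The essential submenus are found by the search in Proposition 3.1, which ranges over four end nodes and two decisions. Now apply Theorem 4.5.

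(b) If the condition holds, then [E2] always fails, and Theorem 4.5 applies. Otherwise, let $a,b\in A(D)$ be exposed against $s_i$. By Proposition 2.3(b), some form with this skeleton has no submenus. Reversing a coalescing gives a form whose only submenu is $a\cup b$. This submenu is essential, with witness $s_i$. So Theorem 4.5 separates the two forms. □

### 4.3. More about complete information

One might instead compare forms only in one-state environments. This gives a strictly coarser equivalence. For instance, take the last row of the table in Section 1.3, and let player 2 observe player 1's action. With one state, both forms yield exactly the backward-induction outcomes.

The coarser equivalence is much harder to recognize.

**Theorem 4.7.** *It is coNP-hard to decide whether two two-player forms, which differ by a single coalescing, have the same sequential-equilibrium outcomes in every one-state environment. (Proof C.1.)*

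So, unless P = NP, no polynomial-time criterion can play the role of silence under complete information. Further, unless NP = coNP, that equivalence cannot be generated by polynomial-time checkable transformations with derivations of polynomial size.

## 5. Further Remarks

### 5.1. Trembling-hand perfection

Every coalescing preserves Nash outcomes, and exactly the silent ones preserve sequential-equilibrium outcomes in every environment. For the agent-form perfect equilibrium of Selten 1975, none does.

**Proposition 5.1.** *A translation preserves perfect-equilibrium outcomes in every environment iff it is a composite of **NCF** isomorphisms and interchanges. (Proof here.)*

*Proof.* An outcome is perfect iff it is the limit outcome of a convergent sequence with the following property. For each $n$, type $\theta$, and menu, every child with positive limit conditional probability maximizes $\mathbb E^n[u_i\mid\theta,\cdot\,]$ among that menu's children. This depends only on the skeleton and submenus, so Proposition 2.3(a) gives sufficiency.

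For necessity, note that the conflict tests have zero payoffs, so they apply to perfect equilibrium as well. Hence the skeletons agree. Let $M$ be a menu of $i$ in both forms, and take distinct $a,b\in A(M)$. Use one state. Let $i$ receive $0$ on $M\setminus b$ and $-1$ elsewhere, and let the other players receive $0$.

Suppose $a$ and $b$ lie in one child of $M$. Under every profile, that child has negative expected payoff and every other child has payoff $0$. So no perfect outcome reaches $a$.

Suppose they lie in different children. Fix $z\in a$, and let all players make the choices leading to $z$. At each menu of $i$ that lies properly inside $M$ and contains $b$, let her choose a child disjoint from $b$. Choose arbitrarily elsewhere, where the mover's payoff is constant. All these choices are optimal against small trembles, so $z$ is a perfect outcome.

Thus $M$ has the same children in both forms. By induction downward from the decisions, the submenus agree. Now apply Proposition 2.3(a). □

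### 5.2. Future research

Theorem 4.5 leaves three directions open.

[1] Payoffs here can distinguish all end nodes. If an outcome function identifies some end nodes, the transformations in (d) remain valid, but others become available.

[2] The tests use interdependent values and, with three or more players, correlated types. Under private values, or under independent types with three or more players, I have shown only that condition (c) is sufficient.

[3] SF admits infinite forms, and applications often place chance moves inside the form. Neither is covered here.

## Appendix A. Seq

**Proof A.1 (for Proposition 2.1).** By [A3], no play meets an information set twice. So by [A2], each menu is partitioned by two or more nonempty children.

Suppose a play meets two information sets $G$ and $H$ of one player, and first leaves $G$ by the choice $c$. By [A3], every node of $H$ follows $c$. Thus:

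(∗) If the menus of two distinct information sets of one player intersect, then one lies in a child of the other.

*(a).* By (∗), the maps $H\mapsto Z(H)$ and $c\mapsto Z(c)$ are injective for each player. So parents are unique. Since a parent is strictly larger than its child, following parents ends at a decision.

*(b).* By (∗), one decision $D'$ lies in a child $Q$ of the other. The inclusion is proper, because $D'$ is not a submenu. If $Q$ is an action, we are done. If $Q$ is a submenu, then (∗) places $D'$ in a child of $Q$, and the argument repeats.

*(c).* At each menu descending from a decision $D$ of $i$, let $i$ choose the child containing $s_i(D)$ if there is one. The resulting play ends at a node allowed by every player. Two distinct end nodes diverge at some information set, and hence conflict for its owner. So at most one end node is allowed by every player.

*(d).* Let $D=Z(H)$, and let $t\in H$ precede $z'=z(s_i',s_{-i})$. Suppose $z=z(s_i,s_{-i})$ does not follow $t$. Then $z$ and $z'$ diverge before $t$. They cannot conflict for any $j\ne i$, so they diverge at a node of $i$. Hence they lie in different actions of a decision of $i$ that properly contains $D$. This is impossible, because $s_i$ and $s_i'$ both lead to $D$. So $z\in D$, and therefore $z\in s_i(D)$.

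*(e).* The argument is the cograph decomposition of Corneil, Lerchs, and Stewart Burlingham 1981. Fix $i$, and let $Y$ be either $Z$ or an action of $i$. By (b), $Y$ is partitioned into *pieces*, namely the maximal decisions of $i$ inside $Y$ and the leftover singletons.

Nodes in different pieces do not conflict. Each decision is connected in the conflict graph, since it has at least two actions. So the maximal decisions inside $Y$ are the nonsingleton components of the conflict graph on $Y$.

No action of $i$ equals a decision of $i$. So each action is a singleton or has at least two pieces, and in either case it is connected in the complementary graph. Hence the actions of a decision $D$ are the components of the complementary graph on $D$. Alternating these two steps, starting from $Z$, recovers all decisions and actions. □

**Proof A.2 (for Proposition 2.2).** I use the one-shot-deviation principle of Hendon, Jacobsen, and Sloth 1996. It states that, in a finite game with perfect recall, a consistent assessment is sequentially rational iff no player can gain at an information set by changing only her choice there.

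Consistent assessments are the limits of the assessments derived from sequences of profiles. After passing to a subsequence, any sequence of profiles is convergent and has a limit assessment.

For a menu $M$ of $i$, put $v_\theta(M)=\lim\mathbb E^n[u_i\mid\theta,M]$. By (2),
$$v_\theta(M)=\sum_{a\in A(M)}x_\theta(a|M)\,v_\theta(a).\tag{4}$$
In the limit assessment, the payoff of type $\theta$ at $H$ is $v_\theta(Z(H))$. Her payoff from a one-shot deviation to $c\in F(H)$ is $v_\theta(Z(c))$. So the assessment is sequentially rational iff $v_\theta(M)\ge v_\theta(Q)$ for each type, each menu $M$, and each child $Q$ of $M$.

Chaining these inequalities gives $v_\theta(M)\ge v_\theta(a)$ for all $M$ and all $a\in A(M)$. Conversely, the latter inequalities imply the former, by (4) applied to $Q$. By (4) applied to $M$, they are equivalent to [SR]. □

**Proof A.3 (for Proposition 2.3).** In a choice-set form, $t$ weakly precedes $t'$ iff $t\subseteq t'$ (SF Proposition 4.1). I name each information set by its feasible set, so that it keeps its name under interchanges.

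*Claim 1: An interchange yields a form with the same skeleton and submenus.* The nodes $t\cup\{c\}$ of $H$ follow different choices at $G$. So [A3] implies that $G$ and $H$ have different owners. Each player's own order of choices is therefore unchanged, and [A3] persists. The end nodes, and hence all the sets $Z(c)$ and $Z(H)$, are unchanged.

*Claim 2: Suppose $t$ is disjoint from $F(H)$, but every end node containing $t$ meets $F(H)$. Then interchanges at and after $t$ can arrange that $t\in H$.* Use induction on the height of the subtree at $t$. The hypothesis implies that $t$ is not an end node. If $t\notin H$, then each immediate successor of $t$ satisfies the hypothesis. Move each of them into $H$, and then interchange at $t$.

*Claim 3: (a) holds.* Isomorphisms preserve the skeleton and submenus, so Claim 1 gives one direction.

Conversely, suppose two forms have the same skeleton and submenus. In both, rename each $c\in C_i$ as $(i,Z(c))$, and pass to the choice-set style. The forms now have the same choices and the same end nodes. They also have the same feasible sets, because the children of a menu are its maximal proper subsets among its owner's submenus and actions.

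Work downward from the common root. If a common node $t$ lies in $H$ in the second form, then it satisfies the hypothesis of Claim 2 in the first. After applying that claim, $t$ has the same immediate successors in both forms. Repeat at each successor.

*Claim 4: (b) holds.* A coalescing erases $c$ from its owner's choice sequences, so [A1]–[A3] persist. It removes the choice $c$ and the information set $H$, which satisfy $Z(c)=Z(H)$. Every other choice and information set keeps its set of end nodes. So only the submenu $Z(H)$ is lost.

Now take any submenu $Z(H)=Z(c)$, with $c\in F(G)$. Every node of $H$ follows $c$. Apply Claim 2 at each node $t\cup\{c\}$ with $t\in G$. No play meets $H$ twice, so $H$ then consists of exactly these nodes, and the coalescing is available. □

## Appendix B. Lean Forms and Tests

**Proof B.1 (for Theorem 3.2).** Let $\Phi'$ arise from $\Phi$ by removing the inessential submenu $S$, which descends from the decision $D$ of $i$. Fix an environment. Every certificate for $\Phi$ is a certificate for $\Phi'$.

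Conversely, take a certificate $(x^n)$ of $\nu$ for $\Phi'$, and pass to a subsequence that is convergent for $\Phi$. Only [SR] at $S$ can fail. Take a type $\theta$ for which it fails. I will change $x^n_\theta$ on $A(D)$ so that [SR] holds for $\theta$ at $S$, while $\nu$, all values, and all other limits $x(\cdot|M)$ stay the same. Repeating this for each such type proves the theorem. The subscript $\theta$ is suppressed.

*Claim 1: $x^n(S)=o(x^n(S^+))$.* Otherwise $x(\cdot|S)$ is $x(\cdot|S^+)$ conditioned on $A(S)$. Then [SR] at $S^+$ implies [SR] at $S$, contrary to assumption.

*Construction.* Choose $d$ with $x(d|S^+)>0$. By Claim 1, $d\notin A(S)$. Choose $s_i$ that leads to $D$, selects $d$ there, and selects an action of positive limit weight at every decision inside $d$. For large $n$, the product of these last weights exceeds some constant $\kappa>0$.

Since $S$ is inessential, some child $Q$ of $S$ contains every action of $A(S)$ that is exposed against $s_i$. Let $B=S\setminus Q$. Let $Q^*$ be a child of $S$ that contains a maximizer of $v$ in $A(S)$.

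- If $Q^*=Q$, multiply the weights of the actions of $A(D)$ in $B$ by $x^n(Q)/n$.
- If $Q^*\ne Q$, multiply the weights of the actions of $A(D)$ in $Q^*$ by a common factor, so that their total becomes $\sqrt{x^n(S)\,x^n(S^+)}$.

In both cases only weights in $B$ change. The weight of $S$ is $o(x^n(d))$ both before and after the change, and afterward the share of $Q^*$ in $S$ tends to one. Normalize the weights on $A(D)$, noting that the normalizing factor tends to one. Call the new profile $\tilde x^n$, and its outcome $\tilde{\mathbb P}^n$.

*Claim 2: $\tilde x(\cdot|M)=x(\cdot|M)$ for $M\ne S$, and $\tilde x(\cdot|S)$ is supported on maximizers of $v$ in $A(S)$.* Any other menu descending from $D$ lies in a child of $S$, is disjoint from $S$, or contains $S^+$. In the first two cases its weights were scaled by a common factor. In the third, the share of $S$ in it vanishes both before and after the change.

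The limit $\tilde x(\cdot|S)$ is the point mass on $Q^*$ if $Q^*$ is an action, and is $x(\cdot|Q^*)$ otherwise. The choice of $Q^*$ and [SR] at $Q^*$ finish the claim.

*Claim 3: Let $a\in A(D)$ lie in $B$, let $e$ be an action of a player $j\neq i$, and let $\theta_i(\omega)=\theta$. For large $n$,*
$$\mathbb P^n(a\cap e\mid\omega)\le\frac{x^n(a)}{\kappa\,x^n(d)}\,\mathbb P^n(e\mid\omega),$$
*and the same holds for $\tilde x^n$ and $\tilde{\mathbb P}^n$.*

Draw all actions independently, as described after (2). Let $\rho$ be the probability that the drawn strategy of $i$ leads to $D$. Let $\Sigma$ be the set of $s_{-i}$ such that $z(s_i',s_{-i})\in a\cap e$ for some $s_i'$. Then
$$\mathbb P^n(a\cap e\mid\omega)\le\rho\,x^n(a)\Pr(\Sigma).$$

Take $s_{-i}\in\Sigma$, and let $J$ be the decision of $e$, so that $s_j(J)=e$. Since $a$ is not exposed, $z(s_i,s_{-i})$ lies in $J$, and hence in $e$. By Proposition 2.1(d), it also lies in $d$. So this end node is allowed by every strategy that agrees with $s_i$ at the decisions containing $D$ and at the decisions inside $d$. Therefore
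$$\mathbb P^n(e\mid\omega)\ge\rho\,x^n(d)\,\kappa\Pr(\Sigma).$$
The two inequalities give the claim. The same argument applies to $\tilde x^n$, which differs from $x^n$ only at $D$.

*Claim 4: The limit outcome and all limits of $\mathbb P^n(\cdot\mid\theta',e)$ are unchanged, and hence so are all values.* Let $\beta=\{(\omega,z):\theta_i(\omega)=\theta,\ z\in B\}$. By (1), $\tilde{\mathbb P}^n/\mathbb P^n\to1$ uniformly outside $\beta$. So the two conditional distributions given an event $W$ have the same limit whenever
$$\mathbb P^n(\beta\mid W)\to0\qquad\text{and}\qquad\tilde{\mathbb P}^n(\beta\mid W)\to0.\tag{5}$$

By (2), condition (5) holds for $W=\Omega\times Z$. By Claim 3, summed over $a$ and $\omega$, it holds when $W$ is given by a type and an action of any $j\ne i$. By (2) again, it holds when $W$ is given by $\theta$ and an action of $i$ that contains $D$.

For every other type and action of $i$, Proposition 2.1(b) and (1) show that $\tilde{\mathbb P}^n/\mathbb P^n$ is constant on $W$. There the conditional distribution does not change at all.

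Claims 2 and 4 give the required modification. □

**Proof B.2 (for Proposition 4.2).** For $k=1,2$, let the decision $J_k$ of player $j_k\ne i$ and the strategies $s_i^k,s^k_{-i}$ witness the exposure of $a_k$. Put
$$w_k=z(s_i^k,s^k_{-i})\in a_k\cap J_k\qquad\text{and}\qquad z_k=z(s_i,s^k_{-i})\in d\setminus J_k.$$
Let $p_k\in A(J_k)$ be the action containing $w_k$. It will serve as the punishment.

*The test.* There are four equally likely states $(\tau,k)\in\{1,2\}^2$. Player $i$ learns $\tau$, and every other player learns $k$. The outcome $\nu$ yields $z_k$ in state $(\tau,k)$. The payoff of $i$ is
$$u_i((\tau,k),z)=\begin{cases}
0&\text{if }z\in d,\\
-1&\text{if }z\in h\text{ and }h\ne d,\\
4&\text{if }z\in a_\tau,\ s_i^\tau\text{ allows }z,\ k=\tau,\text{ and }z\ne w_\tau,\\
-2&\text{in every other case where }z\in a_\tau\text{ and }s_i^\tau\text{ allows }z,\\
-3&\text{if }z\in a_{3-\tau},\\
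-4&\text{otherwise.}
\end{cases}$$
In state $(\tau,k)$, player $j_k$ receives $1$ if $\tau\ne k$ and $z=w_k$. He receives $-1$ in every other case with $z\in p_k$. All remaining payoffs are zero. This construction uses only the skeleton and the chosen witnesses.

For any profile, let $g_k=\mathbb P((3-k,k),w_k)$. Let $W_k$ be the probability that the second coordinate of the state is $k$ and $z\in p_k$. Then
$$\mathbb E[u_{j_k}\mid k,p_k]=2g_k/W_k-1.\tag{6}$$

*Passing.* Suppose $N(a_1,a_2)$ contains $d$ or $h$. Put $\varepsilon=1/n$. At $D$, give type $\tau$ the following weights before normalization.

| $d$ | $h$ (if $h\ne d$) | $a_{3-\tau}$ | $a_\tau$ | other actions |
|---|---|---|---|---|
| $1$ | $\varepsilon^{1/2}$ | $\varepsilon$ | $\varepsilon^2$ | $\varepsilon^3,\varepsilon^4,\dots$ |

At every other decision, give weight $1$ to a *target* action and weights $\varepsilon^2,\varepsilon^3,\dots$ to the rest, and normalize. Both types of $i$ take their targets from $s_i^1$ inside $a_1$, from $s_i^2$ inside $a_2$, and from $s_i$ elsewhere. Type $k$ of each $j\ne i$ takes his targets from $s^k_j$.

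This sequence is ordered, and its limit outcome is $\nu$. It is convergent because all the relevant probabilities are bounded rational functions of $\varepsilon^{1/2}$. Claims 1–4 verify [SR].

*Claim 1: [SR] holds at $D$ and its submenus.* Conditional on type $\tau$ and action $a_\tau$, the play is allowed by $s_i^\tau$ with probability tending to one. If also $k=\tau$, it ends at $w_\tau$ with probability tending to one. So the values in the five columns of the table are $0,-1,-3,-2,-4$. The action of least rank in a menu is therefore best, unless the menu contains $a_1$ and $a_2$ but neither $d$ nor $h$. By assumption, there is no such menu.

*Claim 2: [SR] holds at the other menus of $i$.* It suffices to show that, at each other decision, the nontarget actions have a common value that is no greater than the target's value. At decisions that properly contain $D$ or lie inside $a_\tau$, every nontarget action pays type $\tau$ the minimum payoff $-4$. On each remaining decision her payoff is constant.

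*Claim 3: For type $k$ of $j_k$, the value of $p_k$ is nonnegative.* Draw all actions independently in state $(\tau,k)$. With probability $1-O(\varepsilon^2)$, every draw away from $D$ is on target, and the draw at $D$ is $d$, $h$, or $a_{3-\tau}$.

If that draw is $d$, the play ends at $z_k\notin J_k$. If it is $h\ne d$, the play ends in $h$ by Proposition 2.1(d), and outside $J_k$ because $h$ is unexposed. Hence $\mathbb P(J_k\mid(\tau,k))\le\varepsilon+O(\varepsilon^2)$ for both values of $\tau$.

It follows that $W_k\le(2\varepsilon+O(\varepsilon^2))/4$. Meanwhile, (1) gives $g_k=(1-o(1))\,\varepsilon/4$. Now apply (6).

*Claim 4: [SR] holds for the other players.* Only type $k$ of $j_k$ has nonzero payoffs. I check the sufficient condition used in Claim 2.

- At a decision containing $J_k$, including $J_k$ itself, the nontarget actions pay $0$. The target contains $p_k$ and pays $0$ outside $p_k$, so it has nonnegative value by Claim 3.
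- At a decision inside $p_k$, the nontarget actions omit $w_k$, so they pay the minimum payoff $-1$.
- Every other decision is disjoint from $p_k$, and pays $0$.

*Failing.* Now suppose $N(a_1,a_2)$ contains neither $d$ nor $h$, and suppose $(x^n)$ is a certificate of $\nu$. Since $z_1,z_2\in d$, we have $\mathbb P^n(D\mid\omega)\to1$ in every state. Also, both types of $i$ give weight tending to one to $d$ and to every action containing $D$. Let $r^n_\tau(z)$ be the product of $x^n_\tau(a)$ over the actions $a$ of $i$ that contain $z$.

*Claim 5: At each decision $D'$ inside $a_\tau$ to which $s_i^\tau$ leads, type $\tau$ gives $s_i^\tau(D')$ weight tending to one. Further, $v_\tau(a_\tau)\ge-2$.* Use induction from the smallest such decisions.

The action $s_i^\tau(D')$ is partitioned into maximal decisions of $i$, to which $s_i^\tau$ leads, and leftover end nodes, which $s_i^\tau$ allows. The former have value at least $-2$ by induction, and the latter pay at least $-2$. So this action has value at least $-2$.

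Every other action at $D'$ pays $-4$. Hence [SR] concentrates the limit on $s_i^\tau(D')$, and $D'$ has value at least $-2$ by (4). The same partition argument applies to $a_\tau$ itself.

*Claim 6: $x^n_\tau(a_{3-\tau})=o(x^n_\tau(a_\tau))$.* By Claim 5, $a_\tau$ has value at least $-2$ for type $\tau$. Every other action of $N(a_1,a_2)$ has value at most $-3$. Apply [SR] at this menu.

*Claim 7: Type $k$ of $j_k$ gives $p_k$ positive limit weight.* Put $q_n=\mathbb P^n(w_k\mid(k,k),a_k)$. Condition on type $\tau=k$ of $i$ and on $a_k$. By (2), each of the two possible states has probability tending to $1/2$. By Claim 5, the play is allowed by $s_i^k$ with probability tending to one. So her value of $a_k$ is
$$\lim_n\Big[\tfrac12(-2)+\tfrac12\big(-2q_n+4(1-q_n)\big)\Big]=\lim_n\,(1-3q_n).$$
By [SR] at $D$, this is at most the value $0$ of $d$. Hence $\lim q_n\ge1/3$. By (1) and (2), $q_n$ is at most the weight of $p_k$ divided by $\mathbb P^n(D\mid(k,k))$, and this denominator tends to one.

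*Claim 8: For player $i$, $x^n_{3-k}(a_k)\ge(1-o(1))\,x^n_k(a_k)$.* The other actions at $J_k$ pay $0$. So Claim 7 and [SR] make the limit of (6) nonnegative. Since $W_k\ge g_k+\mathbb P^n((k,k),w_k)$, it follows that
$$g_k\ge(1-o(1))\,\mathbb P^n((k,k),w_k).$$
The players other than $i$ have the same types in states $(3-k,k)$ and $(k,k)$. Their factors in (1) therefore cancel, leaving $r^n_{3-k}(w_k)\ge(1-o(1))\,r^n_k(w_k)$. Finally, $r^n_{3-k}(w_k)\le x^n_{3-k}(a_k)$, while Claim 5 gives $r^n_k(w_k)=(1-o(1))\,x^n_k(a_k)$.

*Conclusion.* Claim 8 for $k=1,2$ gives
$$x^n_2(a_1)\,x^n_1(a_2)\ge(1-o(1))\,x^n_1(a_1)\,x^n_2(a_2).$$
Claim 6 makes the left side negligible relative to $x^n_1(a_1)\,x^n_2(a_2)$. This contradiction shows that $\nu$ has no certificate. □

## Appendix C. Complete Information

**Proof C.1 (for Theorem 4.7).** The reduction is from unsatisfiability of formulas in conjunctive normal form. After standard preprocessing, assume that there are at least two clauses and two variables, that each variable occurs with both signs, and that no clause is empty or contains opposite literals.

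*The graph.* The first step is a version of the forbidden-pairs problem of Gabow, Maheshwari, and Osterweil 1976. Let there be $m$ clauses, and take vertices $g_0,\dots,g_m$. Put $a=g_0$ and $b=g_m$.

For each occurrence $\alpha$ of a literal in clause $k$, add a path from $g_{k-1}$ to $g_k$ with new inner vertices. This path has one edge $(\alpha,\gamma)$ for each occurrence $\gamma$ of the opposite literal. Call $(\alpha,\gamma)$ and $(\gamma,\alpha)$ *partners*.

A simple path from $a$ to $b$ selects one literal occurrence from each clause. It contains two partners iff it selects two opposite literals. So the formula is satisfiable iff some simple path from $a$ to $b$ contains no two partners.

*The forms.* Play proceeds as follows.

1. Player 2 picks an edge $e$.
2. Without seeing $e$, player 1 picks a vertex or an extra action $d$. Call this decision $D$.
3. After $d$, she learns only the pair of partners to which $e$ belongs, and she *blocks* one of the two edges.
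4. If she picked an endpoint of $e$, or blocked $e$, then player 2 *punishes* or *pardons*, knowing only that one of these events occurred. Call this decision $J_e$. Otherwise play ends.

The form $\Phi$ has one submenu $M$, with $A(M)=\{d,a,b\}$. The form $\Phi^*$ has $M$ and a further submenu $S$, with $A(S)=\{a,b\}$. Both satisfy [A1]–[A3] and have polynomial size, and $\Phi$ is a coalescing of $\Phi^*$. By Proposition 2.2, every sequential-equilibrium outcome of $\Phi^*$ is one of $\Phi$.

Let $\beta_e$ be the action of blocking $e$. Conditional on $e=\{y,y'\}$, the three nodes of the information set of $J_e$ have probabilities
$$x(y),\qquad x(y'),\qquad x(d)\,x(\beta_e).\tag{7}$$

*Claim 1: If the formula is satisfiable, the forms differ in some one-state environment.* Take a simple path $a=y_0,\dots,y_L=b$ whose edges $e_1,\dots,e_L$ include no two partners.

Player 1 receives $-1$ on $b$, and $1$ at each end node $(e_\ell,y_{\ell-1},\text{pardon})$. Player 2 receives $1$ at each end node $(e_\ell,y_\ell,\text{punish})$, and $-1$ at the other two punishing end nodes of $J_{e_\ell}$. All other payoffs are zero. In the outcome $\nu$, player 2 picks uniformly from $e_1,\dots,e_L$, and player 1 picks $d$ and blocks the partner of the chosen edge.

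For $\Phi$, use the following weights before normalization, with $\varepsilon=1/n$. Each vertex, each edge off the path, and each pardon has weight $\varepsilon$. Each $\beta_{e_\ell}$ has weight $\varepsilon^2$. Every other action has weight $1$.

By (7), the limit belief at $J_{e_\ell}$ is divided equally between $y_{\ell-1}$ and $y_\ell$. So every action has value $0$, except that $b$ has value $-1$. The limits at $D$ and $M$ are concentrated on $d$. Hence this sequence is a certificate of $\nu$.

Suppose $\nu$ had a certificate for $\Phi^*$. The value of $y_{\ell-1}$ is $1/L$ times the limit probability of a pardon at $J_{e_\ell}$. By [SR] at $D$, this is at most $v(d)=0$. So player 2 punishes at every $J_{e_\ell}$, and $v(a)=0$.

By [SR] at $J_{e_\ell}$ and (7), $x^n(y_\ell)\ge(1-o(1))\,x^n(y_{\ell-1})$. Chaining these inequalities gives $x^n(b)\ge(1-o(1))\,x^n(a)$. But $v(a)>v(b)$, so [SR] at $S$ gives $x^n(b)=o(x^n(a))$. This is a contradiction.

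*Claim 2: If the formula is unsatisfiable, the forms agree in every one-state environment.* Take any payoffs, and a certificate $(x^n)$ of some $\nu$ for $\Phi$. Let $\mu^n_e$ be the sum of the three terms in (7). Pass to a subsequence that is convergent for $\Phi^*$, and along which each $\mu^n_e/x^n(d)$ converges in $[0,\infty]$.

If $x^n(S)/x^n(M)$ has a positive limit, then [SR] at $M$ implies [SR] at $S$, and we are done. So assume $x^n(S)=o(x^n(d))$. Assume also that $v(b)\ge v(a)$. The other case is symmetric.

Call an edge $e$ *open* if $\mu^n_e=o(x^n(d))$. If $e$ is open, then $x^n(\beta_e)\to0$. So two partners cannot both be open. Let $U$ be the set of vertices joined to $a$ by open edges, including $a$ itself. Unsatisfiability gives $b\notin U$. Every vertex in $U$ has weight $o(x^n(d))$.

Put $\delta_n=x^n(b)/n$. Multiply by $\delta_n$ the weight of each vertex in $U$, and the weight of $\beta_e$ for each open edge $e$ within $U$. Then normalize at each decision. Only vanishing weights were reduced, so all normalizing factors tend to one. The limit distributions at all decisions and at $M$ are unchanged, and so is $\nu$.

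The limit belief at each $J_e$ is also unchanged, as three cases show.

- If $e$ is open and within $U$, all three terms in (7) are multiplied by $(1+o(1))\,\delta_n$.
- If $e$ is open and not within $U$, it has no endpoint in $U$. All three terms are multiplied by $1+o(1)$.
- If $e$ is not open, the only terms that can be multiplied by $\delta_n$ are weights of vertices in $U$. These are $o(x^n(d))$, and hence $o(\mu^n_e)$.

The beliefs of player 1 depend only on the first move of player 2, which was not changed. So all values are unchanged, and [SR] still holds at every menu of $\Phi$. The new ratio of the weight of $a$ to the weight of $b$ is at most $1/n$, so [SR] now holds at $S$ as well. Thus $\nu$ is a sequential-equilibrium outcome of $\Phi^*$.

By Claims 1 and 2, the forms agree in every one-state environment iff the formula is unsatisfiable. □
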